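# Direct contrastive embeddings, linear models, and doubly exponential dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct contrastive embedding is obtained by fitting an $m$-dimensional inner product to two views of the data under the logistic loss. We determine how its downstream linear regression risk can depend on $m$, assuming only that the density ratio and the scores are bounded. Up to a constant factor, the risk is at most the optimization error plus $a_{\lfloor \log_2\log_2 m\rfloor}$ for some summable sequence $(a_j)$. Conversely, every summable sequence is a lower bound for some distribution in which each view determines the label. Tuning the dimension up to $M$ therefore guarantees risk of order $1/\log\log M$ and no better, whereas landmark and spectral embeddings achieve $1/M$. The lower bound holds for exact minimizers along a geometric sequence of dimensions, and up to a polynomially small optimization error in all large dimensions.

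## 1 Introduction

Contrastive learning builds a representation by training a classifier to tell whether two views came from the same data point. The classifier usually scores a pair $(x,z)$ by an inner product $\eta(x)^\top\psi(z)$ of two $m$-dimensional embeddings, and $\eta$ is then passed to a linear model. A basic question is how large $m$ must be for that linear model to work.

Tosh, Krishnamurthy, and Hsu (2021), henceforth TKH, analyzed two constructions for views that carry redundant information about a label. Their *landmark* embedding evaluates the density ratio of the views at $m$ random points, and has risk $O(1/m)$. Their *direct* embedding minimizes the logistic loss over inner products, which is closer to practice. They bounded its risk by its excess loss over the true density ratio. That quantity mixes the error of the optimizer with the error of using only $m$ dimensions. They left open how to separate the two, and whether the minimizers in a given dimension are useful.

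In this work, we give such a separation for bounded scores and construct an example showing that it is the best possible. The dimension enters on a doubly exponential scale. Doubling $m$ halves the risk bound for landmarks, but one may have to *square* $m$ on the order of $1/\epsilon$ times before a direct embedding reaches risk $\epsilon$.

### 1.1 Overview of results

Let $g^\star$ be the density ratio of the views, and restrict the scores $\eta(x)^\top\psi(z)$ to $[0,B]$. Write $R(\eta)$ for the risk of the best linear function of $\eta$. Write $\varepsilon_{\rm opt}$ for the excess contrastive loss over the best score *of the same dimension*. Section 2 gives the definitions. Finally, let
$$j(m):=\lfloor\log_2\log_2 m\rfloor .$$

Our upper bound needs no hidden variable structure, smoothness, or rate of spectral decay.

**Theorem 2 (Restated).** *If $g^\star\le B/2$, there is a nonnegative sequence with $\sum_j a_j\le1$ such that, for all labels in $[-1,1]$ and all embeddings of dimension $m\ge2$,*
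$$R(\eta)\le O(B^2)\,\big(\varepsilon_{\rm opt}+a_{j(m)}\big).$$

Our main result is that summability is the only restriction on this sequence.

**Theorems 6 and 8 (Restated).** *For each $B\ge6$ there are constants $c>0$ and $K$ with the following property. For any nonnegative sequence with $\sum_ja_j\le1$, there is a single distribution with $g^\star\le3$, and a label determined by either view, such that:*

- *in each dimension $m=K,K^2,K^3,\dots$, every minimizer has $R(\eta)\ge c\,a_{j(m)}$;*
- *in each sufficiently large dimension $m$, some pair with $\varepsilon_{\rm opt}\le m^{-1/7}$ has $R(\eta)\ge c\,a_{j(m)}$, and no such pair does better unless the linear model has polynomially large weights.*

For example, one distribution keeps the risk above $(\log\log m)^{-1-o(1)}$ at all of these dimensions simultaneously. Its landmark embeddings have risk $O(1/m)$.

The two bounds have the same cause. Linear prediction needs the residual $g^\star-f$ of a score $f$ to be nearly orthogonal to functions of rank one. The logistic loss instead sees the weighted residual $(g^\star-f)/(f+f^2)$. Passing from one to the other means multiplying by $f+f^2$, which squares the rank.

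### 1.2 Related work

The closest work is that of TKH. For scores bounded by $g_{\max}:=\sup g^\star$, they bound $R(\eta)$ by $\mathbb E[Y^2](1+g_{\max})^4$ times the excess loss over $g^\star$. Lin and Mei (2025) control downstream error through approximate sufficiency, for a family of contrastive losses. Li, Zhang, Ying, and Zhou (2026) bound the error of $m$-dimensional scores under a softmax loss by a spectral tail of the pointwise mutual information. These analyses ask the representation to capture nearly all of the dependence between the views. Even when $g^\star\le3$, that can take arbitrarily many dimensions. Theorem 2 does not require it.

The squared, or spectral, contrastive loss is minimized by a truncated singular value decomposition (HaoChen et al., 2021; Johnson et al., 2023). Its risk is at most the square of the $(m+1)$st singular value of $g^\star$, and hence at most $g_{\max}/(m+1)$. Our results measure how much of this guarantee survives under the logistic loss.

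Contrastive minimizers are known to suppress useful features in various models (Robinson et al., 2021; Saunshi et al., 2022; Xue et al., 2023). Arvanitakis et al. (2026) and Stuart and Wolf (2026) show that too small a dimension prevents a good fit to the contrastive task itself. Our concern is the whole curve of downstream risk against dimension, for which we know of no earlier matching bounds.

Several techniques are borrowed. The upper bound is an energy increment argument in the style of matrix regularity lemmas (Frieze and Kannan, 1999; see Bodwin and Le, 2025). Placing an obstruction at every scale follows the spirit of the regularity lower bound of Gowers (1997). The bias we exploit is familiar from generalized linear models, where a noncanonical link need not preserve means. The rank inequality behind Lemma 3 is the local concavity bound of Barber and Ha (2018). Lemma 7 applies a random projection to a factorization given by John's theorem, a factorization also used by Linial et al. (2007).

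## 2 Direct embeddings

### 2.1 Data distribution and notation

Let $X,Z$ be the views and $Y\in[-1,1]$ the label. Let $g^\star$ be the density of $(X,Z)$ with respect to $p_X\otimes p_Z$. We write $\mathbb E_\otimes$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the expectation, inner product and $L^2$ norm under this product measure. A function $f(x,z)$ is also an integral operator from $L^2(p_Z)$ to $L^2(p_X)$, with operator norm $\|f\|_{\rm op}$. Its *columns* are the functions $f(\cdot,z)$, and we call the points $x$ its *rows*.

Following TKH, define
$$\mu(x):=\mathbb E\big[\mathbb E[Y\mid Z]\mid X=x\big],\qquad R(\eta):=\inf_w\mathbb E\big[(w^\top\eta(X)-\mu(X))^2\big].$$
They showed that $\mu$ is close to the Bayes predictor when the views are redundant. If each view determines $Y$, then $\mu(X)=Y$ and $R$ is the ordinary mean squared error.

### 2.2 Learning problem

The direct contrastive loss of a score $f\ge0$ is
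$$L(f):=\tfrac12\,\mathbb E_\otimes\,\ell(f,g^\star),\qquad \ell(t,g):=g\log(1+1/t)+\log(1+t),$$
with $\ell(0,0)=0$ and $\ell(0,g)=\infty$ for $g>0$. Note that
$$\partial_t\ell(t,g)=\frac{t-g}{V(t)},\qquad V(t):=t(1+t).$$
Let $\mathcal F_m$ be the set of scores $f(x,z)=\eta(x)^\top\psi(z)$ with values in $[0,B]$, where $\eta,\psi$ are measurable and $\mathbb R^m$-valued. A *pair of dimension $m$* is any such $(\eta,\psi)$. Put
$$L_m:=\inf_{f\in\mathcal F_m}L(f),\qquad \varepsilon_{\rm opt}:=L(\eta^\top\psi)-L_m .$$
The pair is a *minimizer* if $\varepsilon_{\rm opt}=0$.

TKH also bound the scores in their error analysis, and some such restriction is needed. To see this, let $Y=Z$ be a uniform sign and $X=(Y,N)$, where $N$ is independent of $Y$ and equals $1/\delta$ with probability $\delta$ and $1$ otherwise. Take $\eta=Ne_Y$ and $\psi=2e_Z$, with $e_{\pm1}$ orthonormal. As $\delta\to0$, the loss tends to $L(g^\star)$, yet $R(\eta)=1-(\mathbb EN)^2/\mathbb EN^2\to1$.

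## 3 An upper bound on the risk

We first show that if an embedding has large risk, then the loss can be lowered in a polynomially larger dimension. The proofs of all numbered statements are in the appendix.

**Lemma 1.** *Suppose $g^\star\le B/2$. Let $f=\eta^\top\psi\in\mathcal F_m$ with $m\ge2$, and let $M_k:=(m+1)^{4^k+4}$. Then*
$$R(\eta)\le728(1+B)^2\sum_{k\ge0}2^{-k}\big(L(f)-L_{M_k}\big).$$

The basic step is $f\mapsto f+\tau hV(f)$ with $h$ of rank one. The higher powers of $m$ are needed only to keep the score below $B$. Since the loss can fall by at most $\log2$ in total, we obtain the following.

**Theorem 2.** *Suppose $g^\star\le B/2$. There are $a_0,a_1,\dots\ge0$ with $\sum_ja_j\le1$, depending only on $B$ and the law of $(X,Z)$, such that every label in $[-1,1]$ and every pair of dimension $m\ge2$ satisfy*
$$R(\eta)\le728(1+B)^2\big(2\varepsilon_{\rm opt}+9a_{j(m)}\big).$$

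The bound is achieved by $w=\mathbb E[Y\psi(Z)]$. When the coordinates of $\psi$ are orthonormal, this vector has norm at most one.

## 4 A hard distribution

From here on, fix $B\ge6$ and set
$$\alpha:=\frac1{100B},\qquad\beta:=2\alpha^3,\qquad\kappa:=\frac1{4V(B)} .$$
Let $K$ be the least power of two that is at least $25000/\kappa^2$. Unspecified constants depend only on $B$.

### 4.1 A certificate of optimality

Neither the loss nor the rank constraint is convex. The next lemma identifies global minimizers by comparison with a least squares problem.

**Lemma 3.** *Let $F$ take values in $[0,B]$ and vanish only where $g^\star$ does. Let $G:=(g^\star-F)/V(F)$, with $G=0$ where $F=0$, and suppose $|G|\le1/(2+4B)$. Then every $f$ with values in $[0,B]$ satisfies, pointwise,*
$$\ell(f,g^\star)-\ell(F,g^\star)\ge\kappa(f-F)^2-G\,(f-F).\tag{1}$$
*If in addition $F\in\mathcal F_m$ is a best rank-$m$ approximation of $F+G/\kappa$ in $\|\cdot\|$, then $L(f)-L(F)\ge\frac\kappa4\|f-F\|^2$ for all $f\in\mathcal F_m$.*

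### 4.2 Construction

**Levels.** Give $\Omega=\{\pm1\}^{\mathbb N}$ the uniform measure. A *bit* is a coordinate function, and a *character* is a finite product of bits. Fix one bit $v$. Choose disjoint sets $A_l,A_l'$ of other bits, for $l\ge1$, each of size $K^l/16$, leaving infinitely many bits unused.

Next choose disjoint sets of characters $\Lambda_1,\Lambda_2,\dots$ such that:

- $|\Lambda_1\cup\dots\cup\Lambda_i|=K^i/2$ for every $i$, and $1,v\in\Lambda_1$;
- for $\chi\in A_l$ and $\chi'\in A'_l$, we have $\chi,\chi',v\chi,v\chi'\in\Lambda_l$ and $\chi\chi',v\chi\chi'\in\Lambda_{2l}$.

These rules prescribe at most $2+K^i/4+K^i/128\le K^i/3\le|\Lambda_i|$ members of $\Lambda_i$. Fill the remaining places with unused bits.

**Profiles.** We use two kinds of random functions $\gamma:\Omega\to\mathbb R$, called *profiles*.

- An *anchor of level $l$* is $\gamma=2+\alpha\chi$, with $\chi$ uniform in $\pm(\Lambda_l\setminus\{1\})$.
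- For a *trap of level $l$*, draw $\chi\in\pm A_l$, $\chi'\in\pm A_l'$ and $u\in\{\pm1,\pm v\}$ independently and uniformly. Let $\bar u$ be the mean of $u$ over $\Omega$, and set
$$\gamma_1:=2-\beta\bar u+\alpha(\chi+\chi'),\qquad\gamma:=\gamma_1+\alpha\,u\,\chi\chi'\,V(\gamma_1).$$

Writing $t=2-\beta\bar u$ and expanding the square gives
$$\chi\chi'V(\gamma_1)=2\alpha^2+\alpha V'(t)(\chi+\chi')+\big(V(t)+2\alpha^2\big)\chi\chi'.\tag{2}$$
Hence the conditional mean of a trap given $v$ is
$$\gamma_0:=2+\beta(u-\bar u).$$
In particular, every profile has mean $2$ over $\Omega$. All of $\gamma,\gamma_0,\gamma_1$ lie within $10\alpha$ of $2$, and $5\le V\le7$ on that interval.

The point of a trap is that $\gamma_1$ has the wrong mean, while its weighted residual $\alpha u\chi\chi'$ is invisible below level $2l$. The anchors will force the levels to be learned in order.

**Weights.** Given a nonnegative sequence with $\sum_{j\ge0}a_j\le1$, put $b_j:=(a_j+2^{-j-1})/2$. Let $(p_l)_{l\ge1}$ be the probability vector proportional to $(b_{j(K^l)}+b_{j(K^l)+1})/l$. The levels with a given value of $j(K^l)$ lie in an interval $[l_0,2l_0)$, so their reciprocals sum to at most $1$. The normalizing sum is therefore at most $2$, and
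$$p_l\ge\frac{b_{j(m)}}{2l}\qquad\text{whenever }K^l\le m\le K^{2l}.\tag{3}$$
Let $q_i:=\sum_lp_l(2^{-|i-l|}+2^{-|i-2l|})$ and $Q:=\sum_{i\ge1}q_i$. Then
$$4\le Q\le6,\qquad q_i\le2,\qquad q_{i+1}\le2q_i,\qquad p_l\le\min\{q_l,q_{2l}\}.\tag{4}$$

**Views and labels.** A data point is generated as follows.

- Draw a uniform sign $S$.
- Independently draw a profile $\gamma$. It is a trap of level $l$ with probability $p_l/2$, and an anchor of level $l$ with probability $q_l/(2Q)$.
- Draw $\zeta\in\Omega$ with density $\gamma/2$, and output $X=(S,\gamma)$, $Z=(S,\zeta)$ and $Y=S$.

By symmetry of the random signs, the average profile is the constant $2$. So $Z$ is uniform, and
$$g^\star\big((s,\gamma),(s',\zeta)\big)=\mathbf 1\{s=s'\}\,\gamma(\zeta)\le3 .$$
Each view determines $Y$. We also consider a second label $Y'=v(\zeta)$, which is not redundant, and write $\mu'(X)=\mathbb E[Y'\mid X]$ for its target.

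### 4.3 Exact minimizers

Let $W$ be a finite set of levels. Call a function of $x=(s,\gamma)$ *trapped on $W$* if, on the traps with level in $W$, it is a linear combination of the functions $\mathbf 1\{s=s'\}\gamma_1(\zeta)$ indexed by $(s',\zeta)$.

**Lemma 4.** *Let $P:=\sum_{l\in W}p_l$, and suppose every coordinate of $\eta$ is trapped on $W$. The traps with level in $W$ then contribute at least $P\beta^2/18$ to the mean squared error of any affine function of $\eta(X)$ in predicting $Y$. They contribute at least as much to the error of any function of $\eta(X)$ in predicting $\mu'(X)$.*

For $i\ge1$, define $\gamma^{(i)}$ as follows. For an anchor of level $l$, it is $\gamma$ if $l\le i$ and $2$ otherwise. For a trap of level $l$,
$$\gamma^{(i)}:=\begin{cases}\gamma_0&\text{if }i<l,\\ \gamma_1&\text{if }l\le i<2l,\\ \gamma&\text{if }2l\le i.\end{cases}$$
Let $F_i((s,\gamma),(s',\zeta)):=\mathbf 1\{s=s'\}\gamma^{(i)}(\zeta)$.

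**Lemma 5.** *The score $F_i$ has rank exactly $m=K^i$. Up to null sets, it is the unique minimizer of $L$ over $\mathcal F_m$.*

Thus a trap that is sprung in dimension $K^l$ stays in effect, along the powers of $K$, until dimension $K^{2l}$.

**Theorem 6.** *For $m=K^i$ with $i\ge1$, every minimizer of dimension $m$ satisfies*
$$R(\eta)\ge\frac{\beta^2}{144}\,a_{j(m)}$$
*for the label $Y$, even if an intercept is allowed. For the label $Y'$, the same bound holds for all functions of $\eta$, linear or not.*

Since $F_i\le g_{\max}\le3$, the bound $B$ is not active at these minimizers. They are also the minimizers under the constraint $f\le g_{\max}$ used by TKH.

## 5 Error analysis in arbitrary dimensions

Between powers of $K$, one level is only partly learned, and we have no formula for the minimizer. We can still determine its behavior on the relevant traps, because a few dimensions can always be freed at little cost.

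**Lemma 7.** *Suppose $g^\star\le B/2$. Let $f\in\mathcal F_m$, let $\mathcal X_0$ be a set of $N$ rows, and let $1\le r\le m-2$ be an integer. There is a score $f'$ on these rows, with values in $[0,B]$ and rank at most $m-r$, such that*
$$\mathbb E_\otimes\big[\mathbf 1_{\mathcal X_0}\ell(f',g^\star)\big]\le\mathbb E_\otimes\big[\mathbf 1_{\mathcal X_0}\ell(f,g^\star)\big]+O\Big(\sqrt{r\log(2N)/m}\Big).$$

Call a pair of dimension $m$ *accurate* if $\varepsilon_{\rm opt}\le m^{-1/7}$.

**Theorem 8.** *There are $c>0$ and $m^*$, depending only on $B$, such that the distribution of Section 4.2 has the following properties.*

*(a) For every $m\ge m^*$, some accurate pair has $R(\eta)\ge c\,a_{j(m)}$ for the label $Y$.*

*(b) For every $m\ge m^*$, every accurate pair in which $\psi$ has orthonormal coordinates satisfies $\mathbb E(w^\top\eta(X)-Y)^2\ge c\,a_{j(m)}$ whenever $\|w\|_2\le m^{1/15}$.*

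*(c) For $m<m^*$, every embedding of dimension $m$ has risk at least $c$ for some $\pm1$-valued label.*

Together with Theorem 2, this characterizes the possible risk curves and the value of tuning the dimension.

**Corollary 9.** *Consider distributions with $g^\star\le B/2$ and labels in $[-1,1]$.*

*(a) For nonnegative numbers $(r_m)_{m\ge2}$, the following are equivalent:*

- *for some distribution, label and $c'>0$, every large dimension $m$ has an accurate pair with $R(\eta)\ge c'r_m$;*
- *$\sum_{j\ge0}\max\{r_m:2^{2^j}\le m<2^{2^{j+1}}\}<\infty$.*

*(b) Let $M$ be large. Every distribution has a dimension $m=K^i\le M$ in which all accurate pairs have risk $O(1/\log\log M)$ for all labels. For some distribution, every dimension $m\le M$ has an accurate pair and a label with risk $\Omega(1/\log\log M)$. In the dimensions $K,K^2,\dots$, this lower bound holds for all minimizers and one exactly redundant label.*

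These results have limits. The upper and lower constants depend on $B$ in different ways. For the exactly redundant label, the lower bound starts at a constant dimension and concerns squared error; the sign of $Y$ can still be read off from $F_i$. Between powers of $K$, we have not excluded that an exact minimizer succeeds by using very large weights. Finally, Theorem 2 covers minimizers of the unrestricted loss only when their scores are bounded. The risk curves of minimizers with unbounded scores are not determined here.

## References

- D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
- R. F. Barber and W. Ha. Gradient descent with non-convex constraints: local concavity determines convergence. *Information and Inference*, 2018.
- G. Bodwin and T. Le. Notes on the linear algebraic view of regularity lemmas. arXiv:2505.18740, 2025.
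- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- W. T. Gowers. Lower bounds of tower type for Szemerédi's uniformity lemma. *GAFA*, 1997.
- J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- D. D. Johnson, A. El Hanchi, and C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
- Y. Li, Z. Zhang, Y. Ying, and D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026.
- L. Lin and S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.
- N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
- J. Robinson et al. Can contrastive learning avoid shortcut solutions? arXiv:2106.11230, 2021.
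- N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. arXiv:2202.14037, 2022.
- A. Stuart and F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
- C. Tosh, A. Krishnamurthy, and D. Hsu. Contrastive learning, multi-view redundancy, and linear models. *ALT*, 2021. arXiv:2008.10150.
- Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, and B. Mirzasoleiman. Which features are learnt by contrastive learning? arXiv:2305.16536, 2023.

## A Omitted proofs

### A.1 Proof of Lemma 1

Assume $L(f)<\infty$. Projecting $\psi$ onto the span of the range of $\eta$ leaves $f$ unchanged and makes $\psi$ bounded. Let $y(z):=\mathbb E[Y\mid Z=z]$ and $w:=\mathbb E[y(Z)\psi(Z)]$, and set
$$\Delta(x):=\mu(x)-w^\top\eta(x)=\mathbb E_{Z\sim p_Z}\big[(g^\star-f)(x,Z)\,y(Z)\big].$$
Put $\rho:=\mathbb E\Delta(X)^2\ge R(\eta)$ and $h(x,z):=\Delta(x)y(z)$. Then
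$$\rho=\langle g^\star-f,h\rangle,\qquad|h|\le B,\qquad\mathbb E_\otimes[g^\star h^2]\le\rho .$$
The positive and negative parts $h_+$ and $h_-$ each have rank at most two.

*Decomposing the direction.* The function $\vartheta(t):=1/\max\{1-t,\frac12\}$ is $4$-Lipschitz on $[0,1]$ and takes values in $[1,2]$. Its Bernstein polynomial of degree $d$ is $\mathbb E\,\vartheta(\mathrm{Bin}(d,t)/d)$, which is within $2/\sqrt d$ of $\vartheta(t)$. Telescoping over $d=4^k$ gives
$$\vartheta=\sum_{k\ge0}6\cdot2^{-k}\pi_k,\qquad\deg\pi_k\le4^k,\qquad|\pi_k|\le1\text{ on }[0,1].$$
Let $e_k:=h_+\cdot(1-f/B)\,\pi_k(f/B)$. The factor $(1-f/B)\vartheta(f/B)$ equals $1$ where $f\le B/2$. Elsewhere it is at most $1$, and there $g^\star-f\le0$. Hence
$$\rho\le\langle g^\star-f,-h_-\rangle+\sum_{k\ge0}6\cdot2^{-k}\langle g^\star-f,e_k\rangle.\tag{5}$$

*One step.* Let $e$ be $e_k$ or $-h_-$, taking $k=0$ in the latter case. Then $|e|\le|h|$ and $e\le B-f$. Set
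$$\tau:=\frac1{26(1+B)^2},\qquad f':=f+\tau eV(f).$$
Since $\tau|e|(1+f)\le\frac12$ and $\tau V(f)\le1$, we have $f/2\le f'\le B$.

A polynomial of degree $d$ in $f$ has rank at most $\sum_{n\le d}m^n\le(m+1)^d$. So $f'$ has rank at most $m+2(m+1)^{4^k+3}\le M_k$, and $L(f')\ge L_{M_k}$.

Now use the identities
$$f'=f\big(1+\tau e(1+f)\big),\qquad1+f'=(1+f)(1+\tau ef).$$
Where $f>0$, the bounds $t-t^2\le\log(1+t)\le t$ for $|t|\le\frac12$ give
$$\begin{aligned}\ell(f',g^\star)-\ell(f,g^\star)&=-g^\star\log\big(1+\tau e(1+f)\big)+(1+g^\star)\log(1+\tau ef)\\&\le-\tau e\,(g^\star-f)+\tau^2(1+B)^2g^\star h^2 .\end{aligned}$$
Where $f=0$, we have $f'=g^\star=0$ almost everywhere, so the final inequality holds there too. Taking expectations,
$$\langle g^\star-f,e\rangle\le\frac2\tau\big(L(f)-L_{M_k}\big)+\frac\rho{26}.$$
The weights in (5) sum to $13$. Therefore
$$\rho\le\frac{14}\tau\sum_{k\ge0}2^{-k}\big(L(f)-L_{M_k}\big)+\frac\rho2,$$
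which proves the lemma. ∎

### A.2 Proof of Theorem 2

Let $m_j:=2^{2^j}$ and $j=j(m)$, so that $m_j\le m$ and $m+1\le m_{j+1}$. Since $4^k+4\le2^{2k+3}$, we have $M_k\le m_{j+2k+4}$. Thus
$$L(f)-L_{M_k}\le\varepsilon_{\rm opt}+L_{m_j}-L_{m_{j+2k+4}} .$$
Lemma 1 now gives the claimed bound with
$$a_j:=\frac19\sum_{k\ge0}2^{-k}\big(L_{m_j}-L_{m_{j+2k+4}}\big).$$
The sequence $L_m$ is nonnegative and nonincreasing, and it is at most $L(1)=\log2$. By telescoping,
$$\sum_ja_j\le\frac{\log2}9\sum_{k\ge0}2^{-k}(2k+4)=\frac{12\log2}9\le1.\qquad∎$$

### A.3 Proof of Lemma 3

At a point where $F>0$, we have
$$\frac{t-g^\star}{V(t)}+G=\frac{t-F}{V(t)}\big[1+G(1+t+F)\big]\qquad(0<t\le B).$$
The identity also holds where $F=g^\star=G=0$. The bracket is at least $\frac12$, and $V(t)\le V(B)$. Integrating from $F$ to $f$ proves (1).

For the second claim, let $f\in\mathcal F_m$ and $D=f-F$. The hypothesis gives $\|D-G/\kappa\|^2\ge\|G/\kappa\|^2$, that is, $\langle G,D\rangle\le\frac\kappa2\|D\|^2$. Taking expectations in (1) yields $2(L(f)-L(F))\ge\frac\kappa2\|D\|^2$. ∎

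### A.4 Proof of Lemma 4

The traps in question have probability $P/2$. Averaging a trapped function over the signs of $\chi$ and $\chi'$ leaves $\theta_s(2-\beta\bar u)$, where $\theta_s$ depends only on $s$. The variable $\bar u$ is independent of $S$, with mean $0$ and variance $\frac12$. So, for any real $t$,
$$\min_\theta\mathbb E\big(\theta(2-\beta\bar u)-t\big)^2=\frac{t^2\beta^2}{8+\beta^2}\ge\frac{t^2\beta^2}9 .$$
With intercept $w_0$, the target is $t=s-w_0$, whose square averages to at least $1$ over $s$. Jensen's inequality gives the first claim.

Two traps that differ only in having $u=v$ or $u=-v$ are equally likely and share the same $\gamma_1$. They therefore have the same embedding for each $s$. Their targets are $\mu'=\frac12\mathbb E_\Omega[\gamma v]=\pm\beta/2$. Such traps have total probability $P/4$, so they contribute at least $P\beta^2/16$. ∎

### A.5 Proof of Lemma 5

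Let $G_i$ be the function $G$ of Lemma 3 for $F=F_i$. Its row at $(s,\gamma)$ is $\mathbf 1\{s=s'\}$ times the weighted residual $(\gamma-\gamma^{(i)})/V(\gamma^{(i)})$. We have $|G_i|\le20\alpha/5=4\alpha\le1/(2+4B)$.

*Fourier supports.* By (2), each $\gamma^{(i)}$ is a combination of characters in $\Lambda_1\cup\dots\cup\Lambda_i$. The nonzero weighted residuals are as follows.

- For an anchor of level $l>i$, the residual is a multiple of $\chi$.
- For a trap with $l\le i<2l$, it is $\alpha u\chi\chi'$.
- For a trap with $l>i$, it is a combination of $\chi,\chi',\chi\chi'$ whose coefficients are functions of $v$.

Each of these uses only characters of level greater than $i$.

*Diagonalization.* For $\omega\in\Omega$, the translation $\gamma\mapsto\gamma(\omega\,\cdot)$ preserves the law of the profiles of each kind and level. It commutes with forming $\gamma^{(i)}$ and the weighted residual. It also multiplies the Fourier coefficient at a character $\xi$ by $\xi(\omega)$. Consequently, a product of such coefficients at two different characters has mean zero.

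The functions $e_{s,\xi}(s',\zeta):=\sqrt2\,\mathbf 1\{s'=s\}\xi(\zeta)$ form an orthonormal basis of $L^2(p_Z)$. By the previous paragraph, $F_i+G_i/\kappa$ maps them to mutually orthogonal functions. The operator $G_i$ vanishes on the $K^i$ basis vectors of level at most $i$, and $F_i$ vanishes on all the others. For either operator, the squared norm of the image of $e_{s,\xi}$ is one quarter of the mean square of the corresponding Fourier coefficient at $\xi$.

*The gap.* Let $\xi\ne1$ have level $l\le i$. By (4), the anchors $2\pm\alpha\xi$ have total probability at least $q_l/(6K^l)\ge q_i/(6K^i)$. Hence
$$\|F_ie_{s,\xi}\|^2\ge\frac{\alpha^2q_i}{24K^i}.\tag{6}$$
This also holds for $\xi=1$, where every coefficient exceeds $1$. In particular, $F_i$ has rank $K^i$.

Now let $\xi$ have level $l>i$. The anchors whose residual involves $\xi$ have probability at most $q_l/K^l$. The traps whose residual involves $\xi$ either all have level $l$ or all have level $l/2$. Their probability is at most $8p_l/K^l$ in the first case and $128p_{l/2}/K^l$ in the second. By (4) and $|G_i|\le4\alpha$,
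$$\|G_ie_{s,\xi}\|^2\le\frac{516\,\alpha^2q_l}{K^l}\le\frac{1032\,\alpha^2q_i}{K^{i+1}}.\tag{7}$$
The ratio of (7) to (6) is $24768/K\le\kappa^2$. Thus $F_i$ consists of $K^i$ leading terms of a singular value decomposition of $F_i+G_i/\kappa$. By the Eckart–Young theorem it is a best approximation of that rank, and Lemma 3 applies. ∎

### A.6 Proof of Theorem 6

Let $(\eta,\psi)$ be a minimizer. There are countably many rows, each of positive probability, so Lemma 5 gives $\eta(\cdot)^\top\psi(z)=F_i(\cdot,z)$ for almost every $z$. Every column of $F_i$ occurs with positive probability, because $F_i$ depends on finitely many bits.

The $m$ coordinates of $\eta$ therefore span a space containing the $m$-dimensional column space of $F_i$. The two spaces must be equal. So each coordinate is trapped on $W=\{l:i/2<l\le i\}$. By (3), $\sum_{l\in W}p_l\ge b_{j(m)}/4\ge a_{j(m)}/8$. Lemma 4 completes the proof. ∎

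### A.7 Proof of Lemma 7

Write $f=\eta^\top\psi$, and restrict both embeddings to the span of $\{\eta(x):x\in\mathcal X_0\}$. By John's theorem, after a linear change of coordinates, the symmetric convex hull of these vectors lies in the unit ball and contains the ball of radius $m^{-1/2}$ in this span. Since $|f|\le B$, we may therefore assume that $\eta(x),\psi(z)\in\mathbb R^m$ satisfy
$$\|\eta(x)\|_2\le1\quad(x\in\mathcal X_0),\qquad\|\psi(z)\|_2\le B\sqrt m .$$

Let $\Pi$ be a uniformly random orthogonal projection of rank $r+1$, and put $\delta(z):=\max_{x\in\mathcal X_0}|\eta(x)^\top\Pi\psi(z)|$. For fixed $\psi\ne0$, rotation invariance gives
$$\Pi\psi=T\psi+\sqrt{T(1-T)}\,\|\psi\|_2\,\theta,$$
where $T\in[0,1]$ has mean $(r+1)/m$ and $\theta$ is an independent uniform unit vector orthogonal to $\psi$. Each $\eta(x)^\top\theta$ is sub-Gaussian with variance proxy $1/(m-1)$. Hence
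$$\mathbb E_\Pi\,\delta(z)\le\frac{B(r+1)}m+B\sqrt{\frac{2(r+1)\log(2N)}{m-1}} .$$
Fix a $\Pi$ for which $\mathbb E\,\delta(Z)$ obeys this bound, and define
$$f'(x,z):=\frac B{B+2\delta(z)}\Big(\eta(x)^\top(I-\Pi)\psi(z)+\delta(z)\Big).$$
Its rank is at most $m-r$. The term in parentheses lies in $[f,f+2\delta]$, so
$$\frac f{1+2\delta/B}\le f'\le\min\{B,\,f+2\delta\}.$$
It follows that $\ell(f',g^\star)\le\ell(f,g^\star)+2\delta g^\star/B+2\delta\le\ell(f,g^\star)+3\delta$. Taking expectations finishes the proof. ∎

### A.8 Proof of Theorem 8

Let $m$ be large and $W:=\{l:m^{0.6}\le K^l\le m^{0.7}\}$. Once $\log_Km\ge20$, this set has at least $(\log_Km)/20$ elements. By (3),
$$P:=\sum_{l\in W}p_l\ge\frac{b_{j(m)}}{40}\ge\max\Big\{\frac{a_{j(m)}}{80},\ \frac1{160\log_2m}\Big\}.\tag{8}$$
Call a row *deep* if its level satisfies $K^l>m^2$. Let $\mathcal X_1$ consist of the deep rows and the traps with level in $W$. Its complement $\mathcal X_0$ has $O(m^4)$ rows.

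Define $F$ on $\mathcal X_1$ as $\mathbf 1\{s=s'\}$ times $\gamma_1$ for traps with level in $W$, times $\gamma_0$ for deep traps, and times $2$ for deep anchors. Let $G$ be its weighted residual on $\mathcal X_1$, extended by zero to $\mathcal X_0$.

The characters used by $F$ have level at most $\max W$, so $F$ has rank at most $r:=\lfloor m^{0.7}\rfloor$. Every character used by $G$ has a level $l$ with $K^l\ge m^{1.2}$. The diagonalization in Section A.5 and the first bound in (7) apply unchanged, and give
$$\|G\|_{\rm op}^2\le1032\,\alpha^2m^{-1.2}\le m^{-1.2}.$$

Take any $f\in\mathcal F_m$ with finite loss, and let $D:=(f-F)\mathbf 1_{\mathcal X_1}$. Since $D$ has rank at most $2m$,
$$\langle G,D\rangle\le\|G\|_{\rm op}\sqrt{2m}\,\|D\|\le\frac\kappa2\|D\|^2+\frac{m^{-0.2}}\kappa .$$
Let $\tilde f$ equal $F$ on $\mathcal X_1$ and the score $f'$ of Lemma 7 on $\mathcal X_0$. Then $\tilde f\in\mathcal F_m$. Applying (1) on $\mathcal X_1$ and Lemma 7 on $\mathcal X_0$ gives
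$$L_m\le L(\tilde f)\le L(f)-\frac\kappa4\|D\|^2+O\big(m^{-0.15}\sqrt{\log m}\big).\tag{9}$$

*Part (a).* Choose $f$ with $L(f)\le L_m+1/m$. By (9), $L(\tilde f)\le L_m+m^{-1/7}$ for large $m$. Factor $\tilde f$ by taking the coordinates of $\eta$ to be a basis of its column space, padded with zeros. These coordinates are trapped on $W$. Lemma 4 and (8) give $R(\eta)\ge\beta^2a_{j(m)}/1440$.

*Part (b).* If $f=\eta^\top\psi$ is accurate, then (9) gives $\|D\|=O(m^{-1/14})$. Let $y:=w^\top\psi$. By orthonormality, $y$ has $L^2$ norm $\|w\|_2$, and $w^\top\eta$ is the image $fy$ of $y$ under the operator $f$. On $\mathcal X_1$, this function differs from $Fy$ by at most $\|D\|\,\|w\|_2=O(m^{-1/210})$ in $L^2$.

The function $Fy$ is trapped on $W$. By Lemma 4, its $L^2$ distance from $Y$ on $\mathcal X_1$ is at least $\beta\sqrt{P/18}$. By (8), the preceding difference is less than half of this for large $m$. The mean squared error of $w^\top\eta$ is therefore at least $P\beta^2/72\ge\beta^2a_{j(m)}/5760$.

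*Part (c).* Fix $i$ with $K^i\ge4m^*$. Each of the $K^i/2$ characters $\xi$ of level at most $i$ defines a label $\xi(\zeta)$, with target $\frac12\mathbb E_\Omega[\gamma\xi]$. As in Section A.5, these targets are orthogonal and have squared norms at least $\alpha^2q_i/(24K^i)$.

There are at least $2m$ of them. By Bessel's inequality, any $m$-dimensional space misses at least half of the squared norm of one of them. Finally, $q_i\ge p_i\ge2^{-j(K^i)-3}/i$, so the resulting lower bound depends only on $B$. ∎

### A.9 Proof of Corollary 9

*Part (a).* The first condition implies the second by Theorem 2, since $\sum_j(m_j^{-1/7}+a_j)<\infty$. For the converse, apply Theorem 8(a) with $a_j$ proportional to $\max\{r_m:j(m)=j\}$.

*Part (b).* We have $j(K^{2^n})=j(K)+n$. So, for large $M$, every integer $j$ with $j(M)/2\le j<j(M)$ equals $j(m)$ for some power $m\le M$ of $K$. For one of these dimensions, the sequence of Theorem 2 has $a_{j(m)}=O(1/j(M))$. For all of them, $m^{-1/7}=O(1/j(M))$. This proves the upper bound.

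For the lower bounds, apply Theorems 6 and 8 with $a_j=1/(j(M)+1)$ for $0\le j\le j(M)$ and $a_j=0$ otherwise. ∎
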